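# A dimension-free "pretty strong" converse for degradable channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgan and Winter proved that codes with error below $1/\sqrt2$ cannot exceed the quantum capacity of a finite-dimensional degradable channel, and in finite dimension a strong converse is now known. We ask what survives without a bound on the dimension. We show that every degradable channel on separable Hilbert spaces obeys a pretty strong converse for its quantum and private capacities. The error threshold is an absolute constant $\epsilon_0>0$, and the bound is uniform in the channel.

The finite-dimensional threshold does not survive. We construct a degradable channel of quantum capacity $1$ which transmits at a higher rate for every error above $1/\sqrt{2e}$. Among flagged mixtures of noiseless and symmetric channels, this value is exact. For general degradable channels our $\epsilon_0$ is very small, and the optimal threshold is left open.

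## I. Introduction

The capacity of a channel is defined by codes whose error tends to zero. A weak converse leaves open that any fixed positive error buys a higher rate. A strong converse excludes this for all errors below $1$, and a *pretty strong* converse excludes it for all errors below some threshold.

Morgan and Winter [1] proved a pretty strong converse for finite-dimensional degradable channels. For the quantum capacity their threshold is $1/\sqrt2$, in purified distance. For the private capacity they require $\epsilon+2\delta<1/\sqrt2$, where $\epsilon$ is the error and $\delta$ the privacy. The strong converse for the quantum capacity has since been proved for finite-dimensional degradable channels by Kondra *et al.* [2], and for all finite-dimensional channels by Cheng and Tomamichel [3] and Beigi and Tomamichel [4]. The private capacity is treated in [5], [6].

All of these bounds depend on the dimensions of the channel, a limitation pointed out at the end of [1]. In infinite dimension there are results for particular channels, such as the pure-loss channel [7]. For a general degradable channel, the only dimension-free bound we know of is the weak converse. It exceeds the capacity by a constant factor at every fixed error.

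Here we show that, without a dimension bound, a pretty strong converse is the correct form of the statement. It holds for all degradable channels with a universal threshold. That threshold is strictly below $1/\sqrt2$, so the strong converse fails.

The paper is organized as follows. Section II fixes the definitions, and Section III gives the example. In Section IV we attach to each degradable channel an analytic family of contractions. Section V states the main result (Theorem 6) and derives it from the existence of a certain test, which is constructed in Section VI. Section VII finds the exact trade-off between rate and error for flagged channels (Theorem 11). Section VIII lists open problems. The auxiliary lemmas are proved in the appendix.

## II. Quantum and private capacity

Hilbert spaces are separable, and $\log$ is binary. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and errors are measured in the purified distance $\sqrt{1-F^2}$. We use the three code sizes of [1], for $n$ uses of a channel $\mathcal N$ with input $A$, output $B$ and complementary channel $\mathcal N^c$.

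- $N(n,\epsilon)$ is the largest dimension that can be transmitted with error at most $\epsilon$ on every input, including inputs entangled with a reference.
- $N_E(n,\epsilon)\ge N(n,\epsilon)$ is the largest rank of a maximally entangled state that can be generated with error at most $\epsilon$, from an arbitrary input state.
- $M(n,\epsilon,\delta)$ is the largest $d$ for which there are input states $\rho_1,\dots,\rho_d$, a POVM $(D_x)$ and a state $\tilde\rho$ with
$$\frac1d\sum_x\sqrt{\operatorname{Tr}\mathcal N^{\otimes n}(\rho_x)D_x}\ge\sqrt{1-\epsilon^2},\qquad \frac1d\sum_xF\big((\mathcal N^c)^{\otimes n}(\rho_x),\tilde\rho\big)\ge\sqrt{1-\delta^2}.$$

The capacities $Q$ and $P$ are the corresponding optimal rates for vanishing error and privacy parameters.

Let $Q^{(1)}(\mathcal N)$ be the supremum of the coherent information $I(\tilde A\rangle B)=I(\tilde A:B)-S(\tilde A)$ over pure test states with a finite-dimensional reference $\tilde A$. The coherent information is uniformly continuous in the state, with a modulus depending only on $|\tilde A|$ [8]. We may therefore restrict the input and compress the output to finite dimension, and the coding theorems of [9] give $Q,P\ge Q^{(1)}$. For finite-dimensional degradable channels both are equalities [10], [11].

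## III. Weak and strong converse in infinite dimension

Call a channel *symmetric* if it has a Stinespring isometry into $E'\otimes E$ that is invariant under the swap. Examples are the 50%-50% erasure channel and a *public measurement* $|y\rangle\mapsto|y\rangle|y\rangle$.

**Definition 1.** A *flagged channel* has input $\bigoplus_kA_k$, with each $A_k$ finite dimensional. It measures $k$, draws $j$ with probability $p(j|k)$, and gives $(k,j)$ to both receiver and environment. It then factorizes $A_k=F_{kj}\otimes G_{kj}$, transmits $F_{kj}$ without noise, and sends $G_{kj}$ through a symmetric channel depending on $(k,j)$.

Such a channel is degraded to its complement by discarding $F_{kj}$. Given the flags, the coherent information is $S(F_{kj}|E')\le\log|F_{kj}|$, with equality for the maximally mixed input. Hence
$$Q^{(1)}=\sup_k\sum_jp(j|k)\log|F_{kj}|.\tag{1}$$

**Example** *(teleportation chain).* For $k\ge1$, let $A_k$ consist of three registers $a,b,c$ of $k$ qubits each. With probability $1/k$ the channel is *open*: $a$ is transmitted without noise, and $b$ is publicly measured in the computational basis. Otherwise it is *closed*: $ab$ is publicly measured in the Bell basis. In both cases $c$ goes through a 50%-50% erasure channel. Call the resulting flagged channel $\mathcal C$. By (1), $Q^{(1)}(\mathcal C)=1$.

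**Proposition 2.** *For $R>0$, the channel $\mathcal C$ has quantum codes of rate $R$ with $\limsup\epsilon_n^2\le\frac12e^{-1/R}$. It also has private codes of rate $R$ with $\delta=0$ and $\limsup\epsilon_n^2\le e^{-1/R}$.*

*Proof.* Use the sector $k=\lceil Rn\rceil$ in all $n$ uses. Put the message into $a_1$. Maximally entangle $b_i$ with $a_{i+1}$ for $i<n$, and $b_n$ with $c_n$. The other $c_i$ are in a fixed state.

Each closed use teleports the message one step along the chain, and the receiver learns the Pauli correction. The first open use therefore delivers the message exactly. If all uses are closed, the message arrives in $c_n$ and is delivered with probability $\frac12$. Thus $\epsilon_n^2\le\frac12(1-1/k)^n$.

For the private code, make $b_n$ maximally mixed and fix $c_n$. The Bell outcomes before the first open use are uniformly distributed, and nothing else that the environment receives depends on the message. So $\delta=0$ and $\epsilon_n^2\le(1-1/k)^n$. ∎

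We shall see that $Q(\mathcal C)=P(\mathcal C)=1$. The quantum capacity is therefore exceeded at every error $\epsilon>1/\sqrt{2e}\approx0.429$. The private capacity is exceeded, with perfect privacy, at every $\epsilon>1/\sqrt e\approx0.607$.

Both Theorem 2 and Theorem 14 of [1] thus fail in infinite dimension. Each code above uses a single finite-dimensional sector of capacity $1$, so those theorems cannot be made uniform in the dimension either.

## IV. Degradable channels

A channel is degradable if $\mathcal N^c=\mathcal M\circ\mathcal N$ for some channel $\mathcal M$. Lemma 1 of [1], whose proof does not use finite dimension, gives such a channel the following form. There are an isometry $W:A\to F\otimes E\otimes E'$ and a unitary involution $X_F$ such that
$$JW=W,\qquad J=X_F\otimes\mathrm{SWAP}_{EE'},\tag{2}$$
and, up to an isometric embedding of the output, the receiver holds $B=FE'$ and the environment holds $E$. Conversely, every $W$ satisfying (2) defines a degradable channel. We write $B'=FE$ for the mirror image of $B$.

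For the rest of this section all systems are finite dimensional. Let $\tilde A$ denote everything the sender keeps, and let $C\simeq C'$ be ancillas for $B$ and $B'$. Put $\hat J=J\otimes\mathrm{SWAP}_{CC'}$. For $n$ uses, $F,E,E',J$ are replaced by their tensor powers.

A unit vector $u\in\tilde A\,CC'FEE'$ is called *$d$-private* if there are mutually orthogonal projectors $\Pi_1,\dots,\Pi_d$ on $\tilde A$, and $D_1,\dots,D_d$ on $BC$, such that
$$u=\sum_xu_x,\qquad u_x=\Pi_xu=D_xu,$$
and the reduction of $u_x$ to $EC'$ does not depend on $x$. These vectors purify private states in the sense of [12]. They let us treat both coding tasks at once.

**Lemma 3.** *Consider an entanglement-generating or private code of size $d$, with error $\epsilon\le\frac12$ and privacy $\delta\le\frac12$. (Take $\delta=0$ in the first case.) There are a purified input $\phi\in\tilde AA^n$ and a $d$-private vector $u$ such that $\Psi=W^{\otimes n}\phi\otimes|00\rangle^{CC'}$ satisfies*
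$$\|\Psi-u\|\le2\arcsin\epsilon+\arcsin\delta .$$

**Lemma 4.** *Let $K_g:E'\to B$ and $K'_g:E\to B'$ satisfy $\sum_gK_g^\dagger K_g\le1$ and $\sum_gK_g'^\dagger K'_g\le1$. Regard $X=\sum_gK_g\otimes K_g'^\dagger$ as an operator from $E'B'=FEE'$ to $BE=FEE'$. Then $\|X\|\le1$, and every $d$-private $u$ satisfies $|\langle u|X\hat J|u\rangle|\le1/d$.*

For a full-rank input $\rho$, put $\sigma=W\rho W^\dagger$ and
$$T(z)=\sigma_B^{z}\,\sigma_{E'}^{-z}\,\sigma_E^{-z}\,\sigma_{B'}^{z},\qquad \tau(z)=W^\dagger T(z)W,\tag{3}$$
with all powers taken on the supports. Then $T(z)$ is a finite sum $\sum_wT_we^{-zw}$ with real $w$. That $T(\frac12)$ is a contraction is due to Lin, Kim and Hsieh [13], and Lemma 4 adapts their proof.

**Lemma 5.** *For every $q>Q^{(1)}(\mathcal N)$, the state $\rho$ can be chosen so that:*

*(a) $\|T(z)\|\le1$ for $0\le\operatorname{Re}z\le\frac12$.*

*(b) $|\langle u|(T(z_1)\otimes\cdots\otimes T(z_n))\hat J|u\rangle|\le1/d$ whenever $u$ is $d$-private and all $\operatorname{Re}z_i=\frac12$.*

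*(c) $\tau(0)=1$, $\tau(\bar z)=\tau(z)^\dagger$, and $-\tau'(0)\le2q\ln2$.*

## V. Pretty strong converse

**Theorem 6.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $\gamma>0$ there is a number $K(\gamma)$ such that, for every degradable channel $\mathcal N$ between separable Hilbert spaces, all $\epsilon,\delta\le\epsilon_0$ and all $n\ge K(\gamma)$,*
$$\max\{\log N_E(n,\epsilon),\ \log M(n,\epsilon,\delta)\}\le(1+\gamma)\,nQ^{(1)}(\mathcal N)+K(\gamma).$$

Combining this with achievability gives:

**Corollary 7.** *For every degradable channel between separable Hilbert spaces, and $0<\epsilon,\delta\le\epsilon_0$,*
$$\lim_{n\to\infty}\tfrac1n\log N(n,\epsilon)=\lim_{n\to\infty}\tfrac1n\log N_E(n,\epsilon)=\lim_{n\to\infty}\tfrac1n\log M(n,\epsilon,\delta)=Q^{(1)}(\mathcal N).$$

To see the idea, pretend that the $T_w$ form a measurement, whose outcome $w\ge0$ is the cost of one channel use. Lemma 5(c) bounds the mean cost, and (b) says that a good code needs total cost about $2\ln d$. Feige's inequality [14] says that a sum of independent nonnegative variables has a constant probability of exceeding its mean by very little, however heavy the tails.

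In reality the $T_w$ are neither positive nor commuting, and the inputs are entangled. We therefore replace the event "the total cost is small" by a contraction built from $T$. We now define the operators we may use.

Let $S(\zeta)=\sum_wS_we^{-\zeta w}$ be a finite sum of operators on one site, with $w$ real and $\|S(it)\|\le1$ for real $t$. Given an ordering of the $n$ sites, an interval $I\subset[0,1)$ stands for the sites in positions $i$ with $(i-1)/n\in I$. Expand $S(\zeta)^{\otimes I}=\sum_wS_{I,w}e^{-\zeta w}$. For a real $h\in C_c^\infty(\mathbb R)$, let $\hat h(\zeta)=\int h(w)e^{\zeta w}dw$ and
$$S_I[h]=\sum_wh(w)S_{I,w}=\frac1{2\pi}\int\hat h(x+it)\,S(x+it)^{\otimes I}\,dt .\tag{4}$$
The second equality is Fourier inversion, and holds for every real $x$.

A number $l$ is an *allowance* for $h$ if $h$ vanishes on $(l,\infty)$. A *monomial* is a product $\bigotimes_bS_{I_b}[h_b]$ over a partition of $[0,1)$ into finitely many intervals. It is *admissible* if the $h_b$ have allowances with $\sum_bl_b\le0$.

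A *test* is a finite real linear combination of admissible monomials. We also permit integration over a compact range of translates of the $h_b$, as long as the monomials stay admissible. A test is a formal expression, and does not depend on $n$ or $S$.

Let $\mathcal X$ be the class of functions
$$\chi(\zeta)=\int_{[0,\infty)}\frac{\zeta^3}{\zeta^2+\omega^2}\,d\mu(\omega),\qquad\operatorname{Re}\zeta>0,\tag{5}$$
where $\mu$ is a positive measure of mass $|\mu|\le1$. Let $\mathcal X_\Delta$ be the subclass with $\mu(\{0\})\ge\Delta$. Since $\zeta/(\zeta^2+\omega^2)$ has positive real part, we have $\operatorname{Re}\chi(\zeta)\le|\mu|\operatorname{Re}\zeta$.

The *value* of an expression at $\chi$ is obtained by replacing $S(\zeta)^{\otimes I}$ with $e^{|I|\chi(\zeta)}$ in (4), at $x=1$. Here $|I|$ is the length of $I$. Values are real, because $\chi(\bar\zeta)=\overline{\chi(\zeta)}$.

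**Proposition 8.** *There is an absolute constant $c_1>0$ such that for every $\Delta\in(0,1)$ there is a test $\mathcal T$ with the following properties. Its norm is at most $1$ for all $n$ and $S$. Its value is nonnegative on $\mathcal X$, and at least $c_1$ on $\mathcal X_\Delta$.*

*Proof of Theorem 6.* We may assume $c_1\le1$ and $Q^{(1)}<\infty$. Put $\epsilon_0=c_1/20$.

*Step 1: reduction to finite dimension.* It suffices to prove the theorem for finite-dimensional channels with $2\epsilon_0$ in place of $\epsilon_0$. Indeed, fix a code of finite size. At an arbitrarily small cost in error and privacy, its inputs can be supported on $A_0^{\otimes n}$, with $A_0\subset A$ finite dimensional.

Restrict $W$ to $A_0$, and take finite-rank projectors $\Pi=\Pi_F\otimes\Pi_E\otimes\Pi_{E'}$ that commute with $J$ and increase to $1$. The isometries $\Pi W(W^\dagger\Pi W)^{-1/2}$ satisfy (2) and converge to $W$ in norm. They define finite-dimensional degradable channels on which the code performs arbitrarily nearly as well. By [8], their coherent information is at most $Q^{(1)}(\mathcal N)+o(1)$.

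*Step 2: rescaling.* Suppose that the finite-dimensional statement fails for some $\gamma$. Then there is a sequence of channels and codes with $\epsilon,\delta\le2\epsilon_0$ and
$$n\to\infty,\qquad L:=2\ln d\to\infty,\qquad q:=\frac{\log d}{(1+\gamma)n}>Q^{(1)}.$$
Take $\Psi,u$ from Lemma 3, and $T$ from Lemma 5 for this $q$. Define
$$\kappa=\frac1{1+\gamma},\qquad\theta=\frac{1+\kappa}2,\qquad\Delta=\frac{\theta-\kappa}2,\qquad S(\zeta)=e^{\theta\zeta/n}\,T(\zeta/L).$$
Then $\|S(it)\|\le1$ and $-\frac nL\tau'(0)\le\kappa$. Let $\mathcal T$ be the test of Proposition 8, with the sites ordered by a uniformly random permutation $\pi$.

*Step 3: the test nearly vanishes between $u$ and $\hat Ju$.* If all $\operatorname{Re}\zeta_i=L/2$, Lemma 5(b) gives
$$\Big|\langle u|\Big(\bigotimes_iS(\zeta_i)\Big)\hat J|u\rangle\Big|\le d^{\,\theta-1}.$$
If $h$ has allowance $l$, two integrations by parts give
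$$|\hat h(x+it)|\le\frac{\|h''\|_1\,e^{xl}}{x^2+t^2}\qquad(x>0).$$
Apply (4) with $x=L/2$ to an admissible monomial. The factors $e^{xl_b}$ multiply to at most $1$. Hence $\langle u|\mathcal T\hat J|u\rangle=O(d^{\,\theta-1})\to0$, uniformly in $\pi$.

Since $\hat J\Psi=\Psi$ and $\|\mathcal T\|\le1$, it follows that
$$|\langle\Psi|\mathcal T|\Psi\rangle|\le2\|\Psi-u\|+o(1)\le6\arcsin(2\epsilon_0)+o(1)\le19\epsilon_0+o(1).$$

*Step 4: the test does not vanish on $\Psi$.* By Lemma 9 below and Proposition 8,
$$\operatorname{Re}\,\mathbb E_\pi\langle\Psi|\mathcal T|\Psi\rangle\ge c_1-o(1)=20\epsilon_0-o(1).$$
This contradicts Step 3. ∎

The lemma used in the last step is a de Finetti statement that involves no dimension.

**Lemma 9.** *In the setting of Step 2, there are random functions $\chi_n\in\mathcal X$ with $\Pr\{\chi_n\in\mathcal X_\Delta\}\to1$ such that, for every fixed test $\mathcal T$,*
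$$\mathbb E_\pi\langle\Psi|\mathcal T|\Psi\rangle-\mathbb E\,[\text{value of }\mathcal T\text{ at }\chi_n]\to0 .$$

## VI. Construction of the test

Fix $g\in C_c^\infty((0,1))$ with $g\ge0$ and $\|g\|_2=1$. Put
$$\tilde g(\zeta)=\int g(y)e^{-\zeta y}dy,\qquad h_*(w)=\int g(y)g(y-w)\,dy.$$
The function $h_*$ has allowance $1$, and $\hat h_*(it)=|\tilde g(it)|^2$.

**Lemma 10.** *There are absolute constants $a\ge1$, $c\in(0,1)$ and $C_0$ with the following property. Let $\chi$ have the form (5), with $\mu$ of any finite mass. For an interval of length $1$, let $G(y)$ be the value of $S[g(y-\cdot)]$, and let $b=\int gG$ be the value of $S[h_*]$. Then:*

*(i) $\|G\|_2\le1$, and $G(y)=0$ for $y<-|\mu|$. In particular $|b|\le1$.*

*(ii) $|1-b|\le C_0\sqrt{\chi(1)}$.*

*(iii) If $a\le\chi(1)\le ea$, then $\int_{-\infty}^{-1}G^2\ge c^2$, and hence $|b|\le\sqrt{1-c^2}$.*

Using $h(s\,\cdot)$ on an interval of length $f$ amounts to replacing $\chi$ by $f\chi(s\,\cdot)$. For $\chi\in\mathcal X$ and $f\le1$, this again has the form (5), with mass at most $s$. We call $s$ the *frequency*. Directly from (5),
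$$\lambda\chi(s)\le\chi(\lambda s)\le\lambda^3\chi(s)\quad(\lambda\ge1),\qquad\Delta s\le\chi(s)\le s\quad(\chi\in\mathcal X_\Delta).\tag{6}$$

Part (iii) detects a small total cost, provided we know a frequency at which $\chi(s)$ is of order one. That frequency depends on $\chi$, which is random. Guessing it would lose a factor of order $\log(1/\Delta)$, and the threshold would then depend on $\gamma$. Instead we search for it coherently, using a small fraction of the sites.

*Proof of Proposition 8.* Call a family $(\Gamma_\beta)$ *normalized* if $\sum\Gamma_\beta^\dagger\Gamma_\beta\le1$ and $\sum\Gamma_\beta\Gamma_\beta^\dagger\le1$, where sums may include integrals. Two operations preserve this property:

- choosing uniformly among $m$ normalized families, which means taking their union with weights $m^{-1/2}$;
- following each member by a normalized family on other sites, which may depend on that member.

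We construct a normalized family on $[0,\frac12)$ in which every monomial has total allowance at most $0$. Its squared values will sum to at least $c_1$ on $\mathcal X_\Delta$. Let $\Gamma'_\beta$ be its translate to $[\frac12,1)$, and put
$$\mathcal T=\sum_\beta\Gamma_\beta\otimes\Gamma'_\beta .$$
This is a test, and $\|\mathcal T\|\le1$ by Cauchy–Schwarz. Its value is the sum of the squared values of the $\Gamma_\beta$, so it has all the required properties.

**Building blocks.** A *check* of $I$ at frequency $s$ is $S_I[h_*(s\,\cdot)]$. It has allowance $1/s$, and it is a contraction by (4) with $x=0$.

The *final family* on $I$ at frequency $s$ consists of the operators $S_I[g(y-s\,\cdot)]$, for $-1-s\le y\le-1$. Each has allowance $-1/s$. They can be written as
$$\frac1{2\pi}\int e^{ity}\,\tilde g(it)\,S(ist)^{\otimes I}\,dt,$$
so the family is normalized by Plancherel's theorem. By Lemma 10, its squared values integrate to at least $c^2$ if $|I|\chi(s)\in[a,ea]$.

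The third block is the Zeno form of the Elitzur–Vaidman bomb test [15]. Take $r$ disjoint intervals. On the $i$th, take two contractions, a *bypass* $U_i$ and a *probe* $V_i$. With $O$ the real rotation of a qubit by $\pi/2r$, define
$$\Gamma_j=\langle j|\prod_{i=1}^r\Big[\big(|0\rangle\langle0|\otimes U_i+|1\rangle\langle1|\otimes V_i\big)O\Big]|0\rangle,\qquad j=0,1.$$
The adjoints $\Gamma_j^\dagger$ are given by the same formula with $U_i^\dagger,V_i^\dagger$. Hence $(\Gamma_0,\Gamma_1)$ is normalized. If all bypasses have value $\mathsf u$ and all probes have value $\mathsf v$, both in $[-1,1]$, then telescoping gives
$$\begin{aligned}\text{value of }\Gamma_1&\ge1-r\big(|1-\mathsf u|+|1-\mathsf v|\big),\\ \text{value of }\Gamma_0&\ge\cos^r(\pi/2r)-r\big(|1-\mathsf u|+|\mathsf v|\big).\end{aligned}\tag{7}$$

**The search.** Let $Y_0$ be a sufficiently large absolute constant. A *state* of the search is a pair $(s,Y)$. It is *consistent* with $\chi$ if
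$$0.9\,Y\le\ln\chi(s)\le Y .$$
Start from $(e^Y,Y)$ with $Y=\max\{Y_0,\,10\ln(1/\Delta)\}$. By (6), this state is consistent with every $\chi\in\mathcal X_\Delta$. As long as $Y>Y_0$, run the following stage on the next unused part of $[0,\frac12)$.

1. Put $r=\lceil Y\rceil$ and $m=\lceil\sqrt Y\rceil$. Choose $\eta$ uniformly among the numbers $0.945Y+0.01Yi/m$, for $0\le i<m$.
2. Run the bomb test with $r$ rounds. The interval of each round consists of $r$ subintervals of each of the lengths $e^{-\eta-i}$, for $0\le i\le r$. Its length is at most $2re^{-\eta}$. The probe checks every subinterval at frequency $s$. The bypass checks the whole interval at frequency $se^{-0.1Y}$.
3. Replace $s$ by $se^{-0.01Y}$. Replace $Y$ by $0.95Y$ on outcome $1$, and by $0.99Y$ on outcome $0$.

This produces a finite tree. Along each branch, $Y$ decreases geometrically and exceeds $Y_0$ at every stage. Consequently the sums of $Y^{-1/2}$, $r^2e^{-0.945Y}$ and $re^{-0.1Y}$ over a branch tend to $0$ as $Y_0\to\infty$, uniformly in $\Delta$. In particular, the search uses total length at most $\frac14$.

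At a terminal state $(s_*,Y_*)$ we have $0.95Y_0<Y_*\le Y_0$. Put $j_0=\lceil3Y_0\rceil$ and choose $j\in\{0,\dots,j_0\}$ uniformly. Apply the final family to the rest of $[0,\frac12)$, at frequency
$$s_j=s_*\,e^{-Y_*/4-j/3}.$$
This completes the definition of the normalized family.

**Allowances.** Consider a stage $(s,Y)$ on a branch ending at $(s_*,Y_*)$. Each of its monomials has total allowance at most
$$\frac rs\max\{r(r+1),\,e^{0.1Y}\}=\frac{r\,e^{0.1Y}}s.$$
A stage with parameter $Y'$ lowers $\ln s$ by $0.01Y'$, and lowers the parameter by at most $0.05Y'$. Thus $\ln(s/s_*)\ge0.2(Y-Y_*)$, which gives $s_j\le se^{-0.2Y}$.

The allowance of the stage is therefore at most $re^{-0.1Y}/s_j$. The sum over the branch is at most $1/s_j$, and the final family cancels it. This holds on every branch, whatever $\chi$ is.

**Values.** Suppose $(s,Y)$ is consistent with $\chi$. By (6), the length of a round multiplied by $\chi(se^{-0.1Y})$ is at most $2re^{-0.045Y}$. By Lemma 10(ii), $|1-\mathsf u|$ is exponentially small in $Y$. For the probe there are two cases.

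*Case $\ln\chi(s)\le\eta-10\ln Y$.* Lemma 10(ii) gives $|1-\mathsf v|\le C_0r(r+1)Y^{-5}$. By (7), outcome $1$ has value $1-O(1/Y)$. By (6), at the new frequency $\ln\chi\in[0.87Y,\,0.945Y]$. This is consistent with the new parameter $0.95Y$.

*Case $\ln\chi(s)\ge\eta+10\ln Y$.* Now $e^{-\eta}\chi(s)\ge a$, while $e^{-\eta-r}\chi(s)<1$. So one of the lengths $f=e^{-\eta-i}$ satisfies $f\chi(s)\in[a,ea]$. It occurs $r$ times, and Lemma 10(iii) gives $|\mathsf v|\le(1-c^2)^{r/2}$. By (7), outcome $0$ has value $1-O(1/Y)$. At the new frequency $\ln\chi\in[0.915Y,\,0.99Y]$, which is consistent with the new parameter $0.99Y$.

The candidates for $\eta$ are spaced by at least $0.005\sqrt Y>20\ln Y$, so at most one of them falls under neither case. Hence the squared values of the outcomes leading to consistent states sum to at least $1-2Y^{-1/2}$. Multiplying along branches, the consistent terminal states have total squared value at least $\frac12$.

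At such a state, (6) gives $\ln\chi(s_0)\in[0.15Y_*,\,0.75Y_*]$. The remaining length $f$ lies in $[\frac14,\frac12]$. So $f\chi(s_0)\ge a$ and $f\chi(s_{j_0})<1$. Each step in $j$ divides $\chi(s_j)$ by at most $e$, so some $j$ has $f\chi(s_j)\in[a,ea]$. The proposition follows with
$$c_1=\frac{c^2}{2(j_0+1)}.\qquad∎$$

**Remark.** Only the admissibility of the test has to hold on every branch. A wrong turn in the search contributes a square to the value, so it cannot cancel the contribution of the correct branches.

## VII. The exact threshold for flagged channels

For flagged channels the cost of a channel use is a public random variable, and the constant can be found exactly. We use the sharp form of Feige's inequality, due to Fu *et al.* [16, Thm. 1.1]; see also [17]. If $X_1,\dots,X_n$ are independent and nonnegative, with means at most $1$, then
$$\Pr\Big\{\sum_iX_i<t\Big\}\ge(1-1/t)^n\qquad\text{for }t\ge n+1.\tag{8}$$

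**Theorem 11.** *For every flagged channel with $Q^{(1)}<\infty$, and $0<\epsilon<1/\sqrt2$,*
$$\limsup_{n\to\infty}\frac1n\log N_E(n,\epsilon)\le Q^{(1)}\cdot\max\left\{1,\ \frac1{\ln\frac1{2\epsilon^2}}\right\}.$$
*For the channel $\mathcal C$, both $\frac1n\log N(n,\epsilon)$ and $\frac1n\log N_E(n,\epsilon)$ converge to the right-hand side. In particular, the optimal threshold for the quantum capacity of flagged channels is $1/\sqrt{2e}$.*

*Proof.* Condition a code of size $d$ on all flags $(k_i,j_i)$. The resulting vector $\Psi$ satisfies $\hat J\Psi=\Psi$, with $F=\bigotimes_iF_{k_ij_i}$. As in the proof of Lemma 3, the conditional fidelity equals $\langle\Psi|u\rangle$ for a $d$-private $u$.

Apply Lemma 4 with $K_g$ and $K'_g$ both of the form $|F|^{-1/2}|g\rangle\otimes1$, where $g$ runs through a basis of $F$. Then $X=1/|F|$, so $|\langle u|\hat J|u\rangle|\le|F|/d$. Hence
$$\langle\Psi|u\rangle^2\le\tfrac14\|u+\hat Ju\|^2\le\tfrac12\big(1+|F|/d\big).$$
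Averaging over the flags gives
$$\epsilon^2\ge\tfrac12\,\mathbb E\,\big(1-|F|/d\big)_+ .$$

If $Q^{(1)}=0$, then $|F|=1$ and $d$ is bounded. Otherwise, suppose that $\log d\ge nR$ for infinitely many $n$, and let $Q^{(1)}<R'<R$. Given the $k_i$, the quantity $\log|F|$ is a sum of independent nonnegative variables with means at most $Q^{(1)}$, by (1). For large $n$, (8) gives
$$\Pr\{\log|F|<nR'\}\ge\Big(1-\frac{Q^{(1)}}{nR'}\Big)^n.$$
Letting $n\to\infty$ and then $R'\to R$ yields $2\epsilon^2\ge e^{-Q^{(1)}/R}$. This is the claimed bound. The matching lower bound for $\mathcal C$ follows from Proposition 2 and the achievability of $Q^{(1)}$. ∎

## VIII. Conclusion

Let $\epsilon_*$ be the supremum of the errors at which no degradable channel, of any dimension, can exceed its quantum capacity. We have shown that
$$0<\epsilon_0\le\epsilon_*\le\frac1{\sqrt{2e}}<\frac1{\sqrt2}.$$
So the pretty strong converse of [1] holds without a dimension bound, but with a smaller threshold, and it cannot be improved to a strong converse.

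We have not determined $\epsilon_*$. Our $\epsilon_0$ is very small, and the proof gives no explicit $K(\gamma)$. Theorem 11 suggests that $\epsilon_*=1/\sqrt{2e}$, but for a general channel the $T_w$ do not form a measurement, and (8) does not apply. We also do not know whether infinite-dimensional channels that are not degradable obey any pretty strong converse.

**Note on related work.** Comparing a decoder with its mirror image is the starting point of [1] and [2]. For entanglement generation, the overlap bound $|F|/d$ used in Theorem 11 appears in [2]. The rare large payoff in our example is the known extremal distribution for (8). The teleportation chain adds a second chance of delivery when no use is open, which halves the squared error.

## Appendix: Proofs of the lemmas

*Proof of Lemma 3.* For entanglement generation, dilate the decoder to a unitary $U$ on $B^nC$. Let $u$ be the normalized projection of $\Psi$ by $U^\dagger(\Phi\otimes1)U$, where $\Phi$ is the target state. Then $Uu$ is the product of the maximally entangled vector with a vector on all other systems. So $u$ is $d$-private, with $\Pi_x=|x\rangle\langle x|$ and $D_x=U^\dagger|x\rangle\langle x|U$. Moreover $\langle\Psi|u\rangle$ is the fidelity of the code, so $\|\Psi-u\|\le\arcsin\epsilon$.

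For a private code, write $\Psi=d^{-1/2}\sum_x|x\rangle\Psi_x$. Here $\Psi_x$ includes a sufficiently large system $A_1$ that purifies $\rho_x$ and is kept by the sender. Dilate the POVM to nonzero orthogonal projectors $D_x$ on $B^nC$. Let $v_x$ be $D_x\Psi_x$ normalized, or, if this vanishes, any unit vector in the range of $D_x$ with $C'$ in the state $|0\rangle$.

The angle between $\Psi$ and $v=d^{-1/2}\sum_x|x\rangle v_x$ is at most $\arcsin\epsilon$. By monotonicity and the triangle inequality for $\arccos F$,
$$\frac1d\sum_xF\big(v_x^{E^n},\tilde\rho\big)\ge\cos(\arcsin\epsilon+\arcsin\delta).$$
By Uhlmann's theorem, there are purifications $w_x$ of $\tilde\rho\otimes|0\rangle\langle0|^{C'}$, with purifying system $A_1\otimes\operatorname{ran}D_x$, such that $\langle v_x|w_x\rangle=F(v_x^{E^n},\tilde\rho)$. Then $u=d^{-1/2}\sum_x|x\rangle w_x$ is $d$-private. Its angle with $\Psi$ is at most $2\arcsin\epsilon+\arcsin\delta$. ∎

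*Proof of Lemma 4.* For any vectors $v,v'$,
$$\langle v|X|v'\rangle=\sum_g\langle K'_gv|K_gv'\rangle .$$
The inner products on the right are taken in $\tilde A\otimes BC\otimes B'C'$, where $B$ and $B'$ are now separate systems. Cauchy–Schwarz gives $\|X\|\le1$.

Put $u'_x=\hat Ju_x$ and $D'_x=\hat JD_x\hat J$, a projector on $B'C'$. Terms with different $x$ are orthogonal on $\tilde A$. Also, $K'_gu_x$ is fixed by $D_x$, and $K_gu'_x$ is fixed by $D'_x$. On the enlarged space these two projectors commute. Hence
$$\langle u|X\hat J|u\rangle=\sum_{g,x}\langle D'_xK'_gu_x|D_xK_gu'_x\rangle .$$
The reduction of $u_x$ to $EC'$ is $\omega/d$ for a fixed state $\omega$. Therefore
$$\sum_{g,x}\|D'_xK'_gu_x\|^2=\frac1d\sum_{g,x}\operatorname{Tr}\omega\,K_g'^\dagger D'_xK'_g\le\frac1d.$$
The same bound holds for the vectors $D_xK_gu'_x$, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Lemma 5.* Write $T(z)=\Theta(z)\Theta'(\bar z)^\dagger$, with $\Theta(z)=\sigma_B^z\sigma_{E'}^{-z}$ and $\Theta'(z)=\sigma_{B'}^z\sigma_E^{-z}$. If $\operatorname{Re}z=\frac12$, then $\operatorname{Tr}_F\Theta^\dagger\Theta$ and $\operatorname{Tr}_F\Theta'^\dagger\Theta'$ are projectors. So $T(z)$ has the form in Lemma 4, with
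$$K_g=\Theta(z)(|g\rangle\otimes1),\qquad K'_g=\Theta'(\bar z)(|g\rangle\otimes1),$$
where $g$ runs through a basis of $F$. This form is preserved by tensor products, which proves (b). On the imaginary axis, $T$ is a product of partial isometries, so the three-lines theorem gives (a).

Since $\rho$ has full rank, the support projector of each marginal of $\sigma$ fixes the range of $W$. Hence $\tau(0)=1$. Conjugation by $J$ exchanges $\sigma_B$ with $\sigma_{B'}$, and $\sigma_E$ with $\sigma_{E'}$. Thus $T(z)^\dagger=JT(\bar z)J$, which gives $\tau(\bar z)=\tau(z)^\dagger$. Differentiating at $0$,
$$-\tau'(0)=2H,\qquad H=W^\dagger(\ln\sigma_E-\ln\sigma_B)W,$$
and $H\ge0$ by (a).

The coherent information of $\rho$, in nats, is $\operatorname{Tr}\rho H$. Its derivative in a traceless direction $Z$ is $\operatorname{Tr}ZH$. Maximize it over $\rho=(1-\lambda)\rho'+\lambda1/|A|$, where $\lambda>0$ is fixed and $\rho'$ is any state. At the maximum, $H\le\operatorname{Tr}\rho'H$. Since $H\ge0$,
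$$(1-\lambda)\operatorname{Tr}\rho'H\le\operatorname{Tr}\rho H\le Q^{(1)}\ln2.$$
Taking $\lambda$ small proves (c). ∎

*Proof of Lemma 9.* The function $\xi(\zeta)=\frac L\pi\tan\frac{\pi\zeta}L$ maps the strip $0<\operatorname{Re}\zeta<L/2$ conformally onto the right half-plane. It satisfies $\xi'(0)=1$, and $\xi(\zeta)\to\zeta$ as $L\to\infty$. Define $\psi$ on the half-plane by
$$\psi(\xi(\zeta))=n\big(1-\tau(\zeta/L)\big).$$
By Lemma 5, $\psi+\psi^\dagger\ge0$ and $\psi(\bar\xi)=\psi(\xi)^\dagger$. The Herglotz representation of matrix-valued functions [18], symmetrized under $\omega\mapsto-\omega$, gives
$$\psi(\xi)=\int_{[0,\infty]}\frac{\xi(1+\omega^2)}{\xi^2+\omega^2}\,d\nu(\omega)$$
for a positive matrix-valued measure $\nu$. By monotone convergence,
$$\int(1+\omega^{-2})\,d\nu=\lim_{s\downarrow0}\frac{\psi(s)}s\le\kappa .$$
We can therefore define a POVM $\Lambda$ on $A$, with outcomes in $[0,\infty]$. On $(0,\infty]$ put $d\Lambda=\theta^{-1}(1+\omega^{-2})\,d\nu$, and give the remainder to the outcome $0$. Then $\Lambda(\{0\})\ge1-\kappa/\theta$.

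Put $k_\omega(\xi)=\xi\omega^2/(\xi^2+\omega^2)$, with $k_\infty(\xi)=\xi$. This function is jointly continuous on $[0,\infty]\times\{\operatorname{Re}\xi>0\}$, and
$$W^\dagger S(\zeta)W=\int e^{\theta\zeta/n}\Big(1-\frac\theta nk_\omega(\xi(\zeta))\Big)\,d\Lambda(\omega).\tag{9}$$

Measure $\Lambda$ on each of the $n$ inputs of $\phi$, obtaining $\omega_1,\dots,\omega_n$, and let
$$\chi_n(\zeta)=\frac\theta n\sum_i\big(\zeta-k_{\omega_i}(\zeta)\big).$$
The summand is $\zeta^3/(\zeta^2+\omega_i^2)$ for finite $\omega_i$, and $0$ otherwise, so $\chi_n\in\mathcal X$. Given the earlier outcomes, each $\omega_i$ equals $0$ with probability at least $1-\kappa/\theta$. Hence, with probability tending to $1$, the atom at $0$ has mass at least $\Delta=(\theta-\kappa)/2$.

Now fix a partition $(I_b)$ and points $\zeta_b$ with real part $1$. At $\zeta_b$, the integrand in (9) is
$$\exp\Big(\tfrac\theta n\big(\zeta_b-k_\omega(\zeta_b)\big)+o(1/n)\Big),$$
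uniformly in $\omega$, and $\zeta_b-k_\omega(\zeta_b)$ is bounded. Given all outcomes, the sites in $I_b$ form a uniformly random subset of size $|I_b|n+O(1)$. The sum of their exponents therefore has mean $|I_b|\chi_n(\zeta_b)+o(1)$ and variance $o(1)$. It follows that
$$\mathbb E_\pi\langle\Psi|\bigotimes_bS(\zeta_b)^{\otimes I_b}|\Psi\rangle-\mathbb E\prod_be^{|I_b|\chi_n(\zeta_b)}\to0 .$$
Both terms are bounded by $e$, whatever the imaginary parts of the $\zeta_b$. The lemma follows from (4) with $x=1$, by dominated convergence. ∎

*Proof of Lemma 10.* (i) By definition,
$$G(y)=\frac1{2\pi}\int e^{\zeta y}\,\tilde g(\zeta)\,e^{\chi(\zeta)}\,dt,\qquad\zeta=x+it,$$
at $x=1$. The function $\tilde g$ decays rapidly on vertical lines, and $|e^{\chi}|\le e^{|\mu|x}$, so any $x>0$ may be used. Letting $x\to\infty$ gives the statement about the support.

Letting $x\to0$ shows that $G$ has Fourier transform $\tilde g(it)e^{\chi(it)}$. Here the boundary values exist almost everywhere and satisfy $\operatorname{Re}\chi(it)\le0$. Hence $\|G\|_2\le1$. The Laplace transform of $G$ is $\tilde ge^\chi$.

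(ii) The function $p=\chi/\zeta^2$ has nonnegative real part, so $|p|^{1/2}\le\sqrt2\operatorname{Re}\sqrt p$. The right-hand side is a nonnegative harmonic function. By Fatou's lemma,
$$\int|p(it)|^{1/2}\,\frac{dt}{\pi(1+t^2)}\le\sqrt{2\chi(1)}.$$
On the imaginary axis,
$$|1-e^\chi|\le\min\{2,|\chi|\}\le\sqrt2\,|t|\,|p|^{1/2}.$$
Finally, $1-b=\frac1{2\pi}\int|\tilde g(it)|^2(1-e^{\chi(it)})\,dt$, and $|t|(1+t^2)|\tilde g(it)|^2$ is bounded. This proves (ii).

(iii) We first show that
$$\operatorname{Re}\chi(\zeta)\le x\,(1+4|\zeta|^2)\,\chi(1).\tag{10}$$
Let $p_\omega=\zeta/(\zeta^2+\omega^2)$. We always have $\operatorname{Re}\zeta^2p_\omega\le x$. Since $\operatorname{Re}p_\omega\ge0$, we also have
$$\operatorname{Re}\zeta^2p_\omega\le(x^2+2x|t|)\,|p_\omega|\le3x|\zeta|\,|p_\omega|.$$
For $\omega\ge2|\zeta|$, this is at most $4x|\zeta|^2/\omega^2$. Therefore
$$\operatorname{Re}\zeta^2p_\omega\le x\min\Big\{1,\frac{4|\zeta|^2}{\omega^2}\Big\}\le\frac{x(1+4|\zeta|^2)}{1+\omega^2},$$
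and integrating against $\mu$ gives (10).

Choose $a\ge1$ with $e^a\tilde g(1)\ge3$. Split $G=G_-+G_+$ at $y=-1$, and denote Laplace transforms by tildes. By Cauchy–Schwarz, $|\tilde G_+(\zeta)|\le e^x/\sqrt{2x}$. Consequently $\tilde G_-(1)\ge3-e/\sqrt2\ge1$. By (10) and $\chi(1)\le ea$, there is an absolute constant $C_1$ with
$$|\tilde G_-(2+it)|\le C_1e^{C_1t^2}.$$

Since $G_-$ has compact support, $\tilde G_-$ is entire and bounded on the strip $0\le x\le2$. Apply Cauchy's formula on this strip, at the point $1$, to the function
$$\tilde G_-(\zeta)\,\exp\big((C_1+1)(\zeta^2-1)+\lambda(1-\zeta)\big).$$
Use Plancherel's theorem on the left edge and the preceding bound on the right edge. This gives
$$1\le C_2e^{\lambda}\|G_-\|_2+C_3e^{-\lambda}$$
for every real $\lambda$, with $C_2,C_3$ absolute. The choice $e^\lambda=2C_3$ bounds $\|G_-\|_2$ below by an absolute constant $c>0$.

Finally, $g$ is supported in $(0,1)$, so $|b|\le\|G_+\|_2\le\sqrt{1-c^2}$. ∎

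## References

[1] C. Morgan and A. Winter, "'Pretty strong' converse for the quantum capacity of degradable channels," *IEEE Trans. Inf. Theory* 60, 317 (2014); arXiv:1301.4927.

[2] T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß and N. Wyderka, "Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels," arXiv:2608.01308.

[3] H.-C. Cheng and M. Tomamichel, "No information transmission through quantum channels above capacity," arXiv:2609.08998.

[4] S. Beigi and M. Tomamichel, "Strong converses for quantum channel capacities from blowing-up lemmata," arXiv:2609.11771.

[5] M. M. Wilde, "An exponential strong converse for private communication over degradable quantum channels," arXiv:2609.32515.

[6] H.-C. Cheng, C. Hirche and M. Tomamichel, "The exact strong converse exponent for private communication over quantum channels," arXiv:2609.38144.

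[7] M. M. Wilde, "Strong converse for the quantum capacity of the pure-loss bosonic channel," arXiv:2609.16608.

[8] R. Alicki and M. Fannes, *J. Phys. A* 37, L55 (2004); A. Winter, *Commun. Math. Phys.* 347, 291 (2016).

[9] I. Devetak, *IEEE Trans. Inf. Theory* 51, 44 (2005).

[10] I. Devetak and P. W. Shor, *Commun. Math. Phys.* 256, 287 (2005).

[11] G. Smith, *Phys. Rev. A* 78, 022306 (2008).

[12] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, *Phys. Rev. Lett.* 94, 160502 (2005).

[13] T.-C. Lin, I. H. Kim and M.-H. Hsieh, "A new operator extension of strong subadditivity of quantum entropy," arXiv:2211.13372.

[14] U. Feige, *SIAM J. Comput.* 35, 964 (2006).

[15] A. C. Elitzur and L. Vaidman, *Found. Phys.* 23, 987 (1993); P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. A. Kasevich, *Phys. Rev. Lett.* 74, 4763 (1995).

[16] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou, "Sharp small-deviation inequalities for sums of independent nonnegative random variables," arXiv:2607.23980.

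[17] Z. Nie and J. Wei, "On Feige's conjecture," arXiv:2607.24528; N. Vlassis and P. S. Thomas, "An exact distribution-free test for means of nonnegative random variables," arXiv:2607.08415.

[18] F. Gesztesy and E. Tsekanovskii, "On matrix-valued Herglotz functions," *Math. Nachr.* 218, 61 (2000).
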